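\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\textnormal{\textsc{Alg}}}
\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\MH}{\textnormal{\textsc{Move-Half}}}
\newcommand{\RP}{\textnormal{\textsc{Random-Push}}}

\title{Push-Down Trees Revisited:\\ Dynamic Optimality by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a self-adjusting complete binary tree, accessing an item costs its depth,
and swapping an item with its parent costs one. Avin, Mondal and Schmid showed
that their deterministic algorithm \MH{} is constant competitive in this model.
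The difficult part of their proof is a working set lower bound on the offline
cost. We prove this bound by counting pairs of requests in two ways, with no
potential function. The count also gives the best possible constant,
$\log_2 6$ in place of $4$. Under the original conventions (a common initial
tree, whose items are initially ranked level by level), we obtain a short,
self-contained proof that \MH{} is strictly $42$-competitive, where the earlier
bound was $64$. A second short count shows that their randomized algorithm
\RP{} is constant competitive against an oblivious adversary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reconfigurable network can shorten its routes by following the demand, but it
pays for each change and does not know the future traffic. Avin, Mondal and
Schmid~\cite{AMS} studied this tradeoff for one source whose destinations are
stored in a complete binary tree. Their main result is that a simple
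deterministic rule, \MH, is \emph{dynamically optimal}: its cost is within a
constant factor of the offline optimum on every request sequence.

Their analysis goes through the working set bound $\WS(\sigma)$, the sum of the
logarithms of the recency ranks of the requested items. It is fairly easy to
see that \MH{} pays $O(\WS(\sigma))$. The work lies in showing that an offline
algorithm must pay $\Omega(\WS(\sigma))$. For this, \cite{AMS} forms a product,
over all servers, of normalized inversion counts. Its logarithm serves as a
potential, which has to be followed through every access and every offline swap.

This paper observes that one number per request records all we need to know
about the offline algorithm: \emph{the greatest depth of the requested item
since its previous access}. These numbers add up to at most the offline cost,
and once this is noted, swaps play no further role. It remains to count pairs
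of requests, using only that level $j$ holds at most $2^j$ items.

Our \textbf{\emph{contributions}} are short proofs of the three theorems stated
in the introduction of~\cite{AMS}. We keep the model of that paper: all
algorithms start from the same tree, and the initial ranks follow its levels.
Logarithms are binary, and no bound on total cost has an additive term. The
first theorem was shown in~\cite{AMS} with the constant $4$ in place of
$\log 6<2.59$.

\begin{restatable}{theorem}{lowerbound}\label{thm:lower}
Every algorithm \ALG, online or offline, satisfies
$\cost(\ALG(\sigma))\ge \WS(\sigma)/\log 6$ on every request sequence $\sigma$.
The constant is best possible for every tree with at least three servers.
\end{restatable}

The main theorem follows. Its earlier ratio was $64$.

\begin{restatable}{theorem}{movehalf}\label{thm:det}
\MH{} is dynamically optimal, with strict competitive ratio at most
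$16\log 6<42$.
\end{restatable}

The randomized algorithm of~\cite{AMS}, analyzed there with ratio $60$, can be
handled by counting too. This part is not needed for Theorem~\ref{thm:det}.

\begin{restatable}{theorem}{randompush}\label{thm:rand}
Against an oblivious adversary, \RP{} is dynamically optimal in expectation,
with strict competitive ratio at most $15\log 6<39$.
\end{restatable}

\noindent\textbf{Paper Organization:}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lower} proves the
lower bound. Sections~\ref{sec:det} and~\ref{sec:rand} apply it to the two
algorithms. Section~\ref{sec:related} compares the proofs with earlier ones,
including the later analysis in~\cite{Rotor}, and Section~\ref{sec:conclusion}
concludes.

\section{Model and Preliminaries}\label{sec:model}

There are $n$ servers forming a complete binary tree, and each hosts one item.
The root has depth $0$. Level $j$ has $2^j$ servers, except that the last level
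may have fewer. An algorithm serves a sequence
$\sigma=(\sigma_1,\dots,\sigma_m)$ of requests to items. For an infinite
sequence, our bounds apply to every prefix.

\begin{definition}[Cost]
Accessing an item costs its current depth. A \emph{swap} exchanges the items of
a server and its parent and costs $1$. The total paid by \ALG{} for accesses and
swaps is $\cost(\ALG(\sigma))$.
\end{definition}

The optimal offline algorithm \OPT{} may swap anywhere and at any time. Two
items at distance $\delta\ge1$ can be \emph{interchanged} with $2\delta-1$
swaps: move the first along the path between them, then move the second back
along it. All other items end where they began.

\begin{definition}[Rank and Working Set Bound]
The \emph{recency list} initially contains the items of the initial tree level
by level, root first. Each request moves its item to the front. The \emph{rank}
of an item is its position in this list, counted from $1$. We write $r_t$ for
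the rank of $\sigma_t$ just before request $t$, and
$\WS(\sigma)=\sum_t\log r_t$.
\end{definition}

Ranks do not depend on the algorithm, and an item can overtake another in the
list only by being requested. A tree in which the item of rank $r$ has depth
$\lfloor\log r\rfloor$, for every $r$, is a \emph{Most Recently Used (MRU)
tree}. Our initial order is thus the convention of~\cite{AMS} that the common
starting tree is an MRU tree.

\begin{definition}[Dynamic Optimality]
An online algorithm has \emph{strict competitive ratio} at most $\rho$ if it pays
at most $\rho\cdot\cost(\OPT(\sigma))$ on every $\sigma$, both starting from the
same tree. It is \emph{dynamically optimal} if this holds for some $\rho$
independent of $n$. For a randomized algorithm we take the expected cost, with
$\sigma$ fixed in advance (an oblivious adversary).
\end{definition}

\section{Access Optimality: A Sharp Working Set Lower Bound}\label{sec:lower}

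If an item stays near the root and still acquires a large rank, then most of the
items that overtook it came from further down. We charge its rank to their
requests. There is little room near the root, so no request is charged much.

\lowerbound*

\begin{proof}
Fix an execution of \ALG. The \emph{window} of request $t$ opens just after the
previous access to $\sigma_t$, or at the very start if there is none, and closes
with access $t$. Windows of the same item do not overlap. Let $h_t$ be the
greatest depth of $\sigma_t$ during this window.

If \ALG{} accesses $\sigma_t$ at depth $d$, then at least $h_t-d$ swaps raised
$\sigma_t$ during the window. Each swap raises only one item, so
\begin{equation}\label{eq:cost}
  \sum_t h_t\le\cost(\ALG(\sigma)).
\end{equation}
Say that request $t$ \emph{charges} request $s$ if access $s$ occurs in the
window of $t$ and $h_s>h_t$. Let $b_t$ be the number of requests that $t$
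charges. We count these pairs from both sides.

\smallskip
\emph{Fix $t$}, and consider the $r_t$ items of rank at most $r_t$ just before
request $t$. At most $2^{h_t+1}-1\le3^{h_t}$ of them had depth at most $h_t$ when
the window of $t$ opened. Let $y$ be any of the others. At that moment $y$ was
deeper than $\sigma_t$. It was also behind $\sigma_t$ in the list, since either
$\sigma_t$ had just moved to the front or the list was still in level order. So
$y$ was requested during the window, say first at time $s$. The window of $s$
opened no later than that of $t$, so $h_s>h_t$, and $t$ charges $s$. Hence
\begin{equation}\label{eq:rank}
  r_t\le 3^{h_t}+b_t .
\end{equation}

\emph{Fix $s$.} The requests $t$ that charge $s$ are to distinct items, as their
windows all contain access $s$. During that access, each such $\sigma_t$ is at
some depth $j\le h_t<h_s$. Their weights $2^{-h_t}$ therefore add up to at most
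$\sum_{0\le j<h_s}2^j\cdot2^{-j}=h_s$. Summing over $s$ gives
\begin{equation}\label{eq:count}
  \sum_t b_t\,2^{-h_t}\le\sum_s h_s .
\end{equation}

For integers $h,b\ge0$ we have $\log(3^h+b)\le h\log3+b\,2^{-h}$. For $h=0$ this
says $1+b\le2^b$. For $h\ge1$ it follows from $\log(1+z)\le\frac32z$ with
$z=b\,3^{-h}$. Now \eqref{eq:rank}, \eqref{eq:count} and \eqref{eq:cost} give, in
turn,
\[
  \WS(\sigma)\le\sum_t\bigl(h_t\log3+b_t\,2^{-h_t}\bigr)
  \le(\log3+1)\sum_t h_t\le\log6\cdot\cost(\ALG(\sigma)).
\]

For sharpness, let $x,y,z$ have initial ranks $1,2,3$, and repeat the block
$z,x,y,x$. The ranks in each block are $3,2,3,2$, which contribute $2\log6$ to
$\WS(\sigma)$. An algorithm that never swaps pays $2$ per block.
\end{proof}

In particular, an algorithm that keeps an MRU tree pays
$\sum_t\lfloor\log r_t\rfloor\le\log6\cdot\cost(\OPT(\sigma))$ for its accesses.
This is the access optimality of MRU trees.

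\section{Deterministic Algorithm}\label{sec:det}

\begin{quote}
\textbf{Algorithm \MH~\cite{AMS}.} Access the requested item, at depth $d$ say.
If $d\ge1$, interchange it with the item of largest rank on level
$\lfloor d/2\rfloor$.
\end{quote}

The two items are at distance at most $3d/2$, so the request costs at most $4d$
in all. To bound the access costs we group them into geometric series, as
in~\cite{AMS}.

\movehalf*

\begin{proof}
Fix an item $x$ and split its requests into \emph{runs}, starting a new run
whenever $x$ has been moved down since its previous request. Suppose that the
first request of a run finds $x$ at depth $L$ with rank $r$, and put
$k=\lfloor L/2\rfloor$. The access costs in the run are
$L,k,\lfloor k/2\rfloor,\dots$. We show that they add up to at most $4\log r$.
This is clear for $L=0$, so let $L\ge1$.

First, $r>2^k$. If $x$ has not been moved before, then its rank is at least its
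initial rank, which is at least $2^L$. Otherwise its last move took it from the
full level $k$ down to level $L$. Right after that move, the other $2^k-1$ items
of level $k$ and the item just requested were all ahead of $x$ in the list, and
$x$ has not been requested since.

If $k=0$, the access costs add up to $1\le\log r$. If $k\ge1$, they add up to at
most $(2k+1)+(2k-1)=4k\le4\log r$. Summing over all runs of all items bounds the
access cost by $4\,\WS(\sigma)$. With Theorem~\ref{thm:lower},
\[
  \cost(\MH(\sigma))\le16\,\WS(\sigma)\le16\log6\cdot\cost(\OPT(\sigma)).
  \qedhere
\]
\end{proof}

\section{Randomized MRU Trees}\label{sec:rand}

\begin{quote}
\textbf{Algorithm \RP~\cite{AMS}.} Access the requested item $u$, at depth $d$
say. Choose an item $w$ of level $d$ uniformly at random. Swap $w$ up to the
root, which \emph{pushes} each other item on its path one level down. If
$w\ne u$, interchange $w$ and $u$.
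\end{quote}

This costs at most $5d$, even if we also pay to access $w$. The net effect on
depths is that $u$ goes to the root and the pushed items descend by one. Given
the past, an item at depth $j$ is pushed with probability $2^{-j}$ if $j<d$, and
is not pushed otherwise. The next lemma recovers the depth bound
of~\cite[Theorem~8]{AMS}.

\begin{lemma}\label{lem:depth}
Fix $\sigma$ and a time between requests. The item $x$ of rank $r$ at that time
has expected depth less than $\lceil\log r\rceil+2<\log r+3$ in the tree of \RP.
\end{lemma}

\begin{proof}
Put $K=\lceil\log r\rceil+1$, so that $2^K\ge2r$. Consider the period since the
last request to $x$ was served, or since the start if there was none. When this
period begins, $x$ has depth at most $\log r\le K$. The set $S$ of items requested
in the period is determined by $\sigma$, and $|S|<r$.

Call a request of the period \emph{deep} if it finds its item at depth greater
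than $K$. Let $W$ be the number of deep requests, and let $P$ be the number of
times in the period that an item of $S$ is pushed from level $K$. A requested
item goes to the root, and must be pushed from level $K$ before its next request
can be deep. Hence $W\le|S|+P$. Only deep requests push from level $K$, and each
pushes an item of $S$ from there with conditional probability at most
$|S|\,2^{-K}\le\frac12$. Hence $\E[P]\le\frac12\E[W]$. Together these give
$\E[W]\le2|S|<2^K$.

Once $x$ has depth $K$ or more, only a deep request can push it, and does so with
conditional probability at most $2^{-K}$. Its expected depth is thus at most
$K+2^{-K}\E[W]<K+1$.
\end{proof}

\randompush*

\begin{proof}
The item of rank $1$ is always at the root, and
$\lceil\log r\rceil+2\le3\log r$ for all integers $r\ge2$. By
Lemma~\ref{lem:depth}, request $t$ therefore has expected total cost at most
$5\cdot3\log r_t$. Sum over $t$ and apply Theorem~\ref{thm:lower}.
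\end{proof}

\section{Related Work}\label{sec:related}

The proofs above invoke no outside result, but they owe several ideas to earlier
work.

\smallskip
\noindent\textbf{Push-Down Trees.}
The model, both algorithms, and the route through the working set bound are due
to Avin, Mondal and Schmid~\cite{AMS}. Section~\ref{sec:det} is a condensed form
of their argument, with the rounding made explicit. Our weight $b_t2^{-h_t}$
resembles the inversion counts in their potential, which are also divided by the
size of a level. The new step is to give each request one fixed depth $h_t$ for
its whole window. The pairs we count then do not change during the execution,
and the whole analysis of offline swaps reduces to~\eqref{eq:cost}. For \RP, the
two inequalities between $W$ and $P$ replace their Markov chain comparison,
together with its monotonicity and concavity lemmas.

\smallskip
\noindent\textbf{Rotor Walks.}
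Avin, Bienkowski, Salem, Sama, Schmid and Schmidt~\cite{Rotor} introduced another
deterministic algorithm, \textsc{Rotor-Push}, and simplified the analysis of \RP.
They obtain the smaller ratios $12$ and $16$, respectively, in the variant where
an access costs the depth plus one. Their proofs use credits that compare the
online and offline depths of each item. Summing weights over the levels of the
offline tree, as in~\eqref{eq:count}, appears there, as does absorbing half of a
cost into the other side of an inequality, as in Lemma~\ref{lem:depth}. They
quote the working set lower bound, the ratio of \MH{} and the working set
property of \RP{} from~\cite{AMS}, without new proofs. Our ratios also hold in
their variant, since it adds $m$ to both costs.

\smallskip
\noindent\textbf{Lists, Paging and Coding.}
The recency list is the move-to-front list. Sleator and Tarjan~\cite{ST} analyzed
it by counting inversions, and also showed that least-recently-used paging is
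constant competitive against a cache of half the size. This gives some intuition
for Theorem~\ref{thm:lower}, if the top levels of the tree are viewed as a cache.
Bounding sums of logarithms of ranks through the intervals between consecutive
requests goes back to the work on move-to-front coding by Bentley, Sleator,
Tarjan and Wei~\cite{BSTW} and by Elias~\cite{Elias}. There the comparison is
with a fixed code, whereas the offline tree here keeps changing.

\section{Conclusion}\label{sec:conclusion}

The dynamic optimality of \MH{} follows from one double count and one geometric
series. The count determines the optimal constant in the working set lower bound.
We do not claim that the resulting ratios of the two algorithms are tight, and it
would be interesting to find their exact values.

\end{document}
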